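# On How Long to Think before Experimenting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Rivest and Sloan's model of inductive inference, a scientist pays $c$ to compute a prediction and $d$ to run an experiment. Predictions are a priori independent fair bits, and her goal is to refute every theory listed before the true one. By thinking ahead she can select better experiments. We ask how much of this thinking is worth its price.

- If $d\le 2c$, none of it is. The standard strategy, which takes experiments as they come, is exactly optimal. The constant 2 cannot be increased.
- As $\lambda=d/c\to\infty$, her optimal expected cost, in units of $d$, approaches the ideal value of $\lceil\lg(r+1)\rceil$ averaged over the index $r$ of the true theory. Over nonincreasing priors under which $r+1$ has mean at most $\sqrt\lambda$, the largest gap is $\Theta\big((\lg\lambda)^{1/4}\,2^{-\sqrt{2\lg\lambda}}\big)$.
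- For a power-law prior with exponent $\alpha>2$, the gap is $\Theta\big((\lg\lambda)^{1/2}\,2^{-2\sqrt{\alpha(\alpha+1)\lg\lambda}}\big)$. Any strategy achieving this rate makes $\lambda^{1-o(1)}$ expected predictions before its first experiment.

## 1 Introduction

Rivest and Sloan (1993) study a scientist, Alice, who must pay both to run an experiment and to find out what a theory predicts. Thinking has two uses for her. After an experiment, it shows which theories have failed. Before an experiment, it shows whether that experiment is a good one to run. This paper concerns the second use.

Rivest and Sloan analyze a "standard" strategy that never passes over an experiment. Its expected cost for refuting $r$ false theories is $2cr+d\,\Theta(\lg r)$, and they argue that this is optimal up to constant factors. They also consider *crucial* experiments, selected so that the two leading theories disagree. They show that for any $c$ and $d$, a crucial experiment can offer a better immediate rate of return. Neither result says how much selection minimizes the total cost. We address three aspects of that question.

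(1) *Selection begins to pay at a sharp threshold.* For $d\le2c$, no strategy improves on the standard one at all, even if Alice is told the index of the true theory. For every $d>2c$, some prior makes a crucial experiment profitable (Theorem 1).

(2) *A good experiment is crucial at many scales.* It should bisect the first two surviving theories, the first four, the first eight, and so on. Such experiments are rare, so Alice must settle for approximations. For large $d/c$ we determine her resulting loss up to a constant factor. We do so for the worst nonincreasing prior of mean at most $\sqrt{d/c}$ (Theorem 2), and for each power law with finite mean (Theorem 3).

(3) *Cheap thinking should be bought in bulk.* Under these power laws, an optimal Alice makes $(d/c)^{1-o(1)}$ expected predictions before she first enters the laboratory. The strategies of Rivest and Sloan make at most four.

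De Kleer and Raiman (1995) balance inference against probing in diagnosis, using empirically derived cost models. Search by unselected random questions is analyzed by Pittel and Rubin (1990). Dagan, Filmus, Gabizon, and Moran (2017) estimate how large a set of questions must be to come within a given distance of the Huffman optimum. Their questions are designed in advance, whereas Alice must pay to discover what each of hers asks.

Our ideal value is not new. It is achieved by the "zigzag" questions of Burin and Shayevitz (2018, Example 1), and the matching count is the one familiar from one-to-one codes (Alon and Orlitsky (1994)). Trying random functions until one splits a set as desired is also an established technique, used in perfect hashing by Esposito, Müller Graf, and Vigna (2020). We know of no earlier version of the threshold or of either rate.

## 2 The Model

### 2.1 Theories, experiments, and costs

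There are theories $\varphi_0,\varphi_1,\ldots$ and experiments $E_0,E_1,\ldots$. Theory $\varphi_i$ predicts the result $\varphi_{ij}$ for $E_j$. The entries of the table $(\varphi_{ij})$ are independent fair bits. One theory $\varphi_r$ is true, so that running $E_j$ yields $\chi_j=\varphi_{rj}$.

At each step Alice either computes some $\varphi_{ij}$ at cost $c>0$, or runs some $E_j$ at cost $d>0$. Either step *touches* $E_j$. A *strategy* chooses the next step from the history, possibly using coin flips. Theory $\varphi_i$ is *refuted* once, for some $j$, she has run $E_j$, has computed $\varphi_{ij}$, and has found $\varphi_{ij}\ne\chi_j$.

We may assume that she never repeats a step. Since the columns of the table are independent and identically distributed, we may also assume that she first touches the experiments in the order $E_0,E_1,\ldots$.

We use the global objective of Rivest and Sloan. When $\varphi_r$ is true, let $T_r$ and $N_r$ be the numbers of predictions and experiments made by the time $\varphi_0,\ldots,\varphi_{r-1}$ are all refuted. Her cost is $cT_r+dN_r$, and is infinite if that time never comes. Let $f(c,d,r)$ be the infimum of the expected cost over all strategies.

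Let $T^*$ be the number of predictions made before the first experiment. It does not depend on which theory is true, and $T^*\le T_1$.

### 2.2 Priors

A *prior* is a distribution $p_0\ge p_1\ge\cdots$ for $r$, which is independent of the table. We assume that $\mu(p)=\sum_r(r+1)p_r$ is finite, since otherwise every strategy has infinite expected cost. Put $T(p)=\sum_rp_r\mathrm E[T_r]$. The *power law with exponent* $\alpha>2$ is the prior $p_r\propto(r+1)^{-\alpha}$.

We write $\lg$ for the binary logarithm and $x^+$ for $\max(x,0)$. Unless stated otherwise, implied constants depend only on $\alpha$.

## 3 When Is It Best Not to Think Ahead?

The standard strategy takes the theories in order. It checks each against $E_0,E_1,\ldots$ until it is refuted, running each experiment when it is first needed. Its expected cost is $2cr+dM_r$, where
$$M_r=\sum_{k\ge0}\left(1-(1-2^{-k})^r\right)$$
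is the expected maximum of $r\ge1$ independent geometric variables of mean 2.

**Theorem 1** *If $d\le2c$, then $f(c,d,r)=2cr+dM_r$ for every $r\ge1$. If $d>2c$, there is a prior under which the standard strategy does not minimize expected cost.*

*Proof:* Fix $r$ and a strategy with finite expected cost, and stop it when the first $r$ theories are refuted. Let $t_j$ count the computed entries $\varphi_{ij}$ with $i<r$, and let $D_j$ count those among them that are *wrong*, meaning different from $\chi_j$. Let $\theta_j$ be 1 if $\varphi_{rj}$ was computed and 0 otherwise.

Given the history and all of row $r$, each new prediction of a false theory is wrong with probability $1/2$. Optional stopping gives $\mathrm E\sum_j t_j=2\,\mathrm E\sum_j D_j$. The columns that were run contain at least $r$ wrong predictions. Hence $\mathrm E[T_r]\ge2r$, and
$$\mathrm E[T_r+2N_r]\ge2r+\mathrm E\sum_jC_j,\qquad
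C_j=\begin{cases}\theta_j+2&\text{if $E_j$ was run,}\\ \theta_j+2D_j&\text{otherwise.}\end{cases}\tag{1}$$

Say that column $j$ is *opened* as soon as $E_j$ is run or two of $\varphi_{0j},\ldots,\varphi_{rj}$ have been computed. Let $L$ be the number of opened columns. We claim that $\mathrm E\sum_jC_j\ge2\,\mathrm E[L]$. Opened columns are of three kinds.

1. At some moment when $E_j$ had not been run, Alice knew both $\varphi_{rj}$ and some $\varphi_{ij}$ with $i<r$. At the first such moment, set $Z_j=1$ if the earliest computed such $\varphi_{ij}$ is wrong, and $Z_j=-1$ otherwise. Then $C_j\ge2+Z_j$. Whether a step creates such a moment is determined before its result is seen, and that result makes $Z_j$ a fair sign. So the sum of the $Z_j$ has mean zero.
2. The column is not of the first kind, and $E_j$ was run. Then $C_j\ge2$.
3. The column is of neither kind. Then $\theta_j=0$ and $t_j\ge2$. Given the final history, $\chi_j$ is still a fair bit, so $C_j$ has conditional mean $t_j\ge2$.

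This proves the claim.

Call $\{i<r:\varphi_{ij}\ne\varphi_{rj}\}$ the *pattern* of column $j$. Just before a column is opened, at most one of its first $r+1$ entries is known. Its pattern is therefore uniformly distributed, even given the history and the full contents of all columns opened earlier. So the patterns, in order of opening, form an initial segment of a sequence of independent uniform subsets. They must cover $\{0,\ldots,r-1\}$, which gives $\mathrm E[L]\ge M_r$.

Now (1) yields $\mathrm E[T_r+2N_r]\ge2r+2M_r$. For $d\le2c$,
$$\mathrm E[cT_r+dN_r]=\tfrac d2\,\mathrm E[T_r+2N_r]+\left(c-\tfrac d2\right)\mathrm E[T_r]\ge2cr+dM_r .$$

For $d>2c$, let Alice first find and run an experiment on which $\varphi_0$ and $\varphi_1$ disagree, at expected cost $4c+d$. She then follows the standard strategy on untouched experiments. This saves $d-2c$ when $r=1$, and loses at most $4c+d$ when $r\ge2$. It is an improvement under any geometric prior with sufficiently small ratio. ∎

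## 4 How Few Experiments Can Suffice?

### 4.1 The tree of a strategy

Put
$$\ell(r)=\lceil\lg(r+1)\rceil,\qquad \Lambda(n)=\sum_{r<n}\ell(r)=\sum_{k\ge0}(n-2^k)^+ .$$
The function $\Lambda$ is familiar from the analysis of binary insertion and merge sorting (Knuth (1998)). For a given strategy, let $G(n)=\sum_{r<n}\mathrm E[N_r]-\Lambda(n)$. Its *excess* under a prior $p$ is
$$\varepsilon(p)=\sum_rp_r\big(\mathrm E[N_r]-\ell(r)\big)=\sum_{n\ge1}(p_{n-1}-p_n)\,G(n).\tag{2}$$

For a sequence of signs $b_0,b_1,\ldots$, write $S_n=b_0+\cdots+b_{n-1}$. Let $n_\pm=(n\pm S_n)/2$ be the numbers of plus and minus signs among the first $n$. For every real $y$,
$$(n_+-y/2)^++(n_--y/2)^+-(n-y)^+=\tfrac12\big(|S_n|-|n-y|\big)^+ ,\tag{3}$$
as one checks separately for $|S_n|\le|n-y|$ and $|S_n|>|n-y|$. Summing over $y=2,4,8,\ldots$ gives, for $n\ge1$,
$$n-1+\Lambda(n_+)+\Lambda(n_-)-\Lambda(n)=H(n),\qquad H(n):=\tfrac12\sum_{k\ge1}\big(|S_n|-|n-2^k|\big)^+ .\tag{4}$$

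A *labelling* assigns an experiment index $j(v)$ to each node $v$ of the infinite binary tree, with no repetition along a path. Each theory travels down the tree by following its own predictions. Let $V(v)$ be the set of indices of the theories that pass through $v$.

With the table and the coin flips fixed, a strategy depends on the truth only through experimental results. So for any $n\le\infty$ it defines a labelling, which we call its *tree for truths below $n$*. For each $r<n$, the first $N_r$ nodes on the path of $\varphi_r$ carry the experiments run when $\varphi_r$ is true. Every other node gets the least index not used by its ancestors. For $r<n$ we have:
$$\text{if $N_r\le k$, then $r=\min V(v)$ for some node $v$ of depth $k$.}\tag{5}$$

**Lemma 1** *For every strategy and every $n\ge1$, $G(n)\ge\mathrm E[H(n)]\ge0$. Here $H$ is computed from the signs $b_i=(-1)^{\varphi_{ij}}$, where $E_j$ is the first experiment run.*

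*Proof:* We have
$$\sum_{r<n}N_r=\sum_{k\ge0}\#\{r<n:N_r>k\}.\tag{6}$$
The term $k=0$ equals $n-1$. For $k\ge1$, each child of the root leads to $2^{k-1}$ nodes of depth $k$. By (5), term $k$ is at least $(n_+-2^{k-1})^++(n_--2^{k-1})^+$. Now apply (4). ∎

### 4.2 An Example

Table 1 shows two crucial experiments. The first has $S_2=S_4=S_8=0$. The second puts three of the first four theories on the same side. One more experiment cannot separate all three, so one of them, if true, will require a third. Accordingly $H(4)=1$.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| first experiment | + | − | − | + | + | + | − | − |
| second experiment | + | − | + | + | − | − | + | − |

Table 1: Predictions for two experiments, written as signs.

### 4.3 Alice's regret

A strategy's expected cost, divided by $d$, is
$$\sum_rp_r\ell(r)+\varepsilon(p)+T(p)/\lambda,\qquad\lambda=d/c .$$
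By Lemma 1 the first term is unavoidable. We call $\varepsilon(p)+T(p)/\lambda$ the *regret*, and write $R(p,\lambda)$ for its infimum over all strategies.

**Theorem 2** *As $\lambda\to\infty$,*
$$\sup_{p:\ \mu(p)\le\sqrt\lambda}R(p,\lambda)=\Theta\left((\lg\lambda)^{1/4}\,2^{-\sqrt{2\lg\lambda}}\right).$$
*The upper bound is achieved by a strategy that depends on $\lambda$ but not on $p$.*

Some restriction on $\mu(p)$ is necessary, because $\mathrm E[T_r]\ge2r$.

**Theorem 3** *Let $p$ be the power law with exponent $\alpha>2$. As $\lambda\to\infty$,*
$$R(p,\lambda)=\Theta\left((\lg\lambda)^{1/2}\,2^{-2\sqrt{\alpha(\alpha+1)\lg\lambda}}\right).$$
*Every strategy whose regret is at most a fixed multiple of $R(p,\lambda)$ has $\mathrm E[T^*]=\lambda\,2^{-\Theta(\sqrt{\lg\lambda})}$, with constants depending on $\alpha$ and that multiple.*

Section 5 gives the strategy, and Section 6 gives the matching lower bounds.

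## 5 The "`Bisect`" strategy

Fix a real $\alpha\ge1$ and a sufficiently large integer $s$. For Theorem 2 we shall take $\alpha=1$, and for Theorem 3 the exponent of the prior. Define
$$K=\left\lfloor\frac{(\alpha+1)s}{\alpha}\right\rfloor,\qquad w_k=\max\left(1,\,2^{(\alpha+1)(k-s)/2}\right).$$
Then $w_k\le2^{k/2}$ for $k\le K$, and $w_k\ge2^{k/2}$ for $k>K$. Summing two arithmetic progressions gives
$$\Gamma:=\sum_{k=1}^K\left(\frac k2-\lg w_k\right)=\frac{\alpha+1}{4\alpha}\,s^2+O(s).\tag{7}$$

A *survivor* is a theory consistent with all results so far, whether or not Alice has checked this. Give the survivors *ranks* $0,1,2,\ldots$ in their original order. Divide the ranks into *blocks* $B_1=\{0,1\}$ and $B_k=[2^{k-1},2^k)$ for $k\ge2$. For a candidate experiment, let $b_x$ be the prediction of the survivor of rank $x$, written as a sign, and let $W_k=\sum_{x\in B_k}b_x$.

`Bisect` repeats the following round.

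1. Go through the theories in order, checking each against the known results until it fails or passes them all. Stop when $2^K$ survivors have been found.
2. Compute the predictions of these survivors for one untouched experiment after another, until $|W_k|\le w_k$ for all $k\le K$.
3. Run that experiment.

Since $W_k$ is even, the first $s$ blocks are bisected exactly.

### 5.1 Analysis of the "`Bisect`" strategy

Given all previously touched columns, the signs of the selected experiment have the same distribution in every round. The blocks are independent. Each consists of fair signs, conditioned on $|W_k|\le w_k$ if $k\le K$. In particular, the distribution is invariant under negating a block, and given all block sums, each block is arranged uniformly at random. Throughout Section 5, the quantities $b_x$, $S_n$, $n_\pm$, and $H(n)$ refer to this distribution.

**Lemma 2** *Let $\sigma_k^2=\mathrm E[S_{2^k}^2]$.*

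*(a) $\sigma_k=0$ for $1\le k\le s$, and $\sigma_k^2\le\min(2^k,2w_k^2)$ for all $k\ge1$.*

*(b) $\mathrm E[b_xb_y]\le0$ for $x\ne y$. Hence a sum of $m$ specified signs has second moment at most $m$.*

*(c) $\Pr\{|S_n|\ge n/21\}\le C\exp(-n/C)$ for an absolute constant $C$.*

*Proof:* Conditioning on $|W_k|\le w_k$ cannot increase the second moment of $W_k$, so $\mathrm E[W_k^2]\le\min(|B_k|,w_k^2)$ for all $k$. The $W_k$ are independent and centered, and they vanish for $k\le s$. This gives (a).

Signs in different blocks are uncorrelated. Signs in the same block are exchangeable, so $\mathrm E[W_k^2]\le|B_k|$ gives (b).

Block $k$ is conditioned on an event that contains $\{W_k=0\}$, and so has probability at least $1/(|B_k|+1)$. The conditioning therefore multiplies the probability of any event about the first $n$ signs by at most $2^{O(\lg^2 2n)}$. For fair signs, Hoeffding's inequality bounds the probability in (c) by $2\exp(-n/882)$. ∎

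**Lemma 3** *For `Bisect`, $\mathrm E[N_r]\le\lg(r+1)+O(1)$, and*
$$T(p)\le2^{O(s)}\mu(p)+2^{\Gamma+O(s)}\lg(2\mu(p)).$$

*Proof:* Two false survivors of ranks $x,y$ both agree with the true theory, of rank $z$, with probability
$$\tfrac14\,\mathrm E[1+b_xb_z+b_yb_z+b_xb_y]\le\tfrac14 .$$
If just one predecessor of the truth survives, the next round refutes it, since $W_1=0$. Hence $\Pr\{N_r>t+1\}\le r^24^{-t}$, and so $\mathrm E[2^{N_r}]=O(r+1)$. Jensen's inequality gives the first claim.

Consider step 1 when $t$ results are known. Theories reached in earlier rounds need no new predictions. A newly reached false theory costs at most two predictions on average, and survives with probability $2^{-t}$. The true theory costs at most $t$. So the step uses at most $2^{K+t+1}+t$ predictions in conditional expectation. Summing over $t\le N_r$ gives $O(2^K(r+1))$ in expectation.

For $k\le K$, Stirling's formula shows that fair signs satisfy $|W_k|\le w_k$ with probability $\Omega(w_k2^{-k/2})$. A candidate in step 2 is thus accepted with probability at least $2^{-\Gamma-O(s)}$. Each candidate costs $2^K$ predictions, and step 2 is performed $N_r$ times. Averaging over $r$, with Jensen's inequality again, completes the proof. ∎

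The rank of the truth is a Markov chain, which moves from $x$ to $\#\{y<x:b_y=b_x\}$. Its hitting time of 0 from $r$ is $N_r$. As $x$ runs over $[0,n)$, the new rank runs once over $[0,n_+)$ and once over $[0,n_-)$. So $F(n)=\sum_{r<n}\mathrm E[N_r]$ satisfies, for $n\ge1$,
$$F(n)=n-1+\mathrm E[F(n_+)+F(n_-)].\tag{8}$$
By (4) and symmetry,
$$G(n)=\mathrm E[H(n)]+2\,\mathrm E[G(n_+)].\tag{9}$$

Since $|S_n|\le|S_{2^k}|+|n-2^k|$, the terms $k\le s$ of $H(n)$ vanish. Since $|S_n|\le n$, so do the terms with $2^k\ge2n$. Also $n_\pm<n$ for $n\ge2$. It follows by induction that
$$G(n)=0\qquad\text{for }n\le2^s.\tag{10}$$

### 5.2 Arbitrary priors

**Proposition 1** *With $\alpha=1$, `Bisect` has $\varepsilon(p)=O(\sqrt s\,2^{-s})$ for every prior $p$.*

*Proof:* Put $a=\sqrt s\,2^{-s}$; we may assume $a\le1/10$. Since $\sum_nn(p_{n-1}-p_n)=1$, by (2) it suffices to prove $G(n)=O(an)$.

We first smooth the corners of $\Lambda$. Let $U$ be uniform on $[1-a,1+a]$ and independent of everything else, and put
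$$\tilde\Lambda(n)=\sum_{k\ge0}\mathrm E(n-U2^k)^+,\qquad\tilde G=F-\tilde\Lambda .$$
Smoothing changes term $k$ only if $|n-2^k|<a2^k$, which holds for at most one $k$. It increases that term by at most $a2^k/2$. Thus $0\le\tilde\Lambda(n)-\Lambda(n)\le an$, and (10) gives $\tilde G(n)\le0$ for $n\le2^s$. For $n>2^s$, equations (3) and (8) give
$$\tilde G(n)=\tilde H(n)+\mathrm E[\tilde G(n_+)+\tilde G(n_-)],\qquad\tilde H(n)=\tfrac12\sum_{k\ge1}\mathrm E\big(|S_n|-|n-U2^k|\big)^+ .\tag{11}$$

We now bound $\tilde H(n)$. The terms with $2^k\ge4n$ vanish. The other terms with $2^k\notin(n/2,2n)$ have $|n-U2^k|\ge0.45n$, and total $O(1)$ by Lemma 2(c).

At most two values of $k$ remain. For each, put $A=a2^k$ and $\delta=|n-2^k|$. By Lemma 2(b), $\mathrm E[S_n^2]\le2\sigma_k^2+2\delta$.

- If $\delta\le2A$, note that $U2^k$ has density at most $1/(2A)$, and that $\int_{-\infty}^{\infty}(|S_n|-|x|)^+dx=S_n^2$. The $k$th expectation in $\tilde H(n)$ is at most $\mathrm E[S_n^2]/(2A)\le\sigma_k^2/A+2$.
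- If $\delta>2A$, then $|n-U2^k|\ge\delta/2$, and $(|S_n|-\delta/2)^+\le S_n^2/(2\delta)$. The expectation is at most $\sigma_k^2/A+1$.

By Lemma 2(a), we obtain $\tilde H(n)\le n\,g(n)$ for the decreasing function
$$g(y)=C\left(\frac1y+\frac1a\min\left(4^{-s},\frac1y\right)\right),$$
where $C$ is a constant.

Let $\psi(x)=6\int_{2^{s-1}}^xg(y)\,dy/y$ for $x\ge2^{s-1}$, and let $\psi(x)=0$ for smaller $x$. For $n>2^s$ we have $\mathrm E[\min(n_+,n_-)]\ge(n-\sqrt n)/2\ge n/4$. Since $\psi$ is nondecreasing,
$$n\psi(n)-\mathrm E[n_+\psi(n_+)+n_-\psi(n_-)]\ge\frac n4\big(\psi(n)-\psi(n/2)\big)\ge\frac{6\ln2}{4}\,n\,g(n)\ge\tilde H(n).$$
Induction in (11) gives $\tilde G(n)\le n\psi(n)$. Finally, $\psi(\infty)=O(2^{-s}+s4^{-s}/a)=O(a)$. ∎

### 5.3 Power laws

**Proposition 2** *Under the power law with exponent $\alpha>2$, `Bisect` with the same $\alpha$ has $\varepsilon(p)=O(s\,2^{-(\alpha+1)s})$.*

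*Proof:* For a nonnegative function $Y$, write $\|Y\|=\sum_{n\ge1}n^{-\alpha-1}Y(n)$. By (2), $\varepsilon(p)=\Theta(\|G\|)$, and this is finite by Lemma 3.

*Later rounds matter only by a constant factor.* We claim that for large $m$,
$$2\sum_nn^{-\alpha-1}\Pr\{n_+=m\}\le0.9\,m^{-\alpha-1}.\tag{12}$$
If $n_+=m$ and $n\notin[1.9m,2.1m]$, then $n\ge m$ and $|S_n|\ge n/21$. By Lemma 2(c), these $n$ contribute $o(m^{-\alpha-1})$.

The integers $n\in[1.9m,2.1m]$ with $n_+=m$ form an interval. Each except the last is the position of a minus sign preceded by exactly $m$ plus signs. These positions lie in at most two blocks.

Condition on the block sums. In a block of length $L$ with $u$ plus signs, the minus signs fall into $u+1$ possibly empty runs, each of mean length $(L-u)/(u+1)$. Our positions lie in just one of these runs, and the block sums determine which. Now $u$ is binomial, conditioned on an interval symmetric about $L/2$, and
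$$\binom Lu\frac{L-u}{u+1}=\binom L{u+1}.$$
Shifting a symmetric interval by one cannot increase its binomial weight, so $\mathrm E[(L-u)/(u+1)]\le1$.

The interval of values of $n$ therefore has expected size at most 3. This proves (12), because $6\cdot1.9^{-3}<0.88$. Combining (9), (10), and (12) gives $\|G\|\le\mathrm E\|H\|+0.9\|G\|$, so $\|G\|\le10\,\mathrm E\|H\|$.

*The first round.* Fix $k>s$ and put $\Delta=|S_{2^k}|/2$. The term $\frac12(|S_n|-|n-2^k|)^+$ is at most $\Delta$, and vanishes for $n\le2^{k-1}$. It also vanishes once the signs between positions $n$ and $2^k$ include $\Delta$ of each kind.

Suppose that $|S_n|<n/21$ at $n=2^{k-1}$, $2^k$, and $2^{k+1}$. This event depends only on the block sums. On it, each sign fills more than $3/7$ of each of $B_k$ and $B_{k+1}$, and $\Delta<|B_k|/21$. In a block of length $L$ containing $u\ge\Delta$ copies of a sign, the mean distance from either end to the $\Delta$th copy is $\Delta(L+1)/(u+1)$, which here is at most $3\Delta$. With two signs and two directions, our term is nonzero for at most $12\Delta$ values of $n$ in conditional expectation.

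This event therefore contributes $O(2^{-(\alpha+1)k}\sigma_k^2)$ to $\mathrm E\|H\|$. By Lemma 2(c) and $\Delta\le2^k$, its complement contributes $O(2^{-(\alpha+1)k})$. Using Lemma 2(a) separately for $k\le K$ and $k>K$,
$$\mathrm E\|H\|=O\Big(\sum_{k>s}2^{-(\alpha+1)k}(\sigma_k^2+1)\Big)=O\big(s\,2^{-(\alpha+1)s}+2^{-\alpha K}\big)=O\big(s\,2^{-(\alpha+1)s}\big).\qquad∎$$

## 6 How other strategies compare to "`Bisect`"

A general strategy may abandon a candidate after a few predictions, return to old candidates, or plan several experiments together. To cover all of these, we allow its tree to depend on the entire table, and use only the fact that its labels are small. We keep the parameters $K$, $w_k$, and $\Gamma$ of Section 5.

### 6.1 The price of balance

For a node $v$ of depth $t$ and for $1\le h\le K$, put
$$\xi_h(v)=\sum_{i\in V(v),\ i<2^{t+h}}(-1)^{\varphi_{i,j(v)}},\qquad m_h(v)=\max\big(1,\ |V(v)\cap[2^{t+h-1},2^{t+h})|\big).$$
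The following *score* measures how unusually balanced the experiment at $v$ is:
$$I(v)=\sum_{h=1}^K\left[\tfrac12\lg m_h(v)-\lg w_h-2\lg\left(1+\frac{|\xi_h(v)|}{w_h}\right)\right].$$
Let $v_0,v_1,\ldots$ be a uniformly random path from the root, independent of the table and the labelling.

The next lemma uses the familiar exponential-moment method for bounding selection bias; compare Russo and Zou (2016).

**Lemma 4** *Let a random labelling depend arbitrarily on the table. Suppose that $\mathrm E[j(v)]\le J$ for every node of depth less than $u$, where $J\ge1$. Then*
$$\frac1u\sum_{t<u}\mathrm E[I(v_t)]\le\lg(J+1)+2K+2 .$$

*Proof:* First fix a labelling in advance. Since labels do not repeat along a path, the theories follow independent uniformly random paths. Reveal their moves node by node in order of depth, and within a node in order of index.

Given the moves at $v$ of the theories below $2^{t+h-1}$, the integer $\xi_h(v)$ takes no value with probability more than $m_h(v)^{-1/2}$. Also $\sum_{x\in\mathbb Z}(1+|x|/w)^{-2}\le3w$ for $w\ge1$. So each of the $K$ factors of $2^{I(v)}$ has conditional mean at most 3. Hence, for every $t$,
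$$\mathrm E\prod_{\mathrm{depth}(v)\le t}3^{-K}2^{I(v)}\le1.$$

Let $\omega(j)=(J+1)^{-1}(J/(J+1))^j$, a probability distribution on labels. Fix $t<u$, and let $Z$ be the sum of $\prod_v\omega(j(v))\,3^{-K}2^{I(v)}$ over all labellings of the nodes of depth at most $t$. Then $\mathrm E[Z]\le1$.

The random labelling supplies one term of $Z$. By Jensen's inequality, the logarithm of that term has mean at most zero. Moreover $-\mathrm E\lg\omega(j(v))\le\lg(J+1)+2$. With $\beta=\lg(J+1)+2K+2$, we conclude that
$$\sum_{t'\le t}2^{t'}\big(\mathrm E[I(v_{t'})]-\beta\big)\le0 .$$
Multiply this inequality by $2^{-t-1}$ for $t<u-1$, and by $2^{-t}$ for $t=u-1$. Adding the results gives the lemma. ∎

### 6.2 Power laws

**Proposition 3** *Let $p$ be the power law with exponent $\alpha>2$, and let $s$ be large. Every strategy with $\varepsilon(p)\le s\,2^{-(\alpha+1)s}$ has $\mathrm E[T^*]\ge2^{\Gamma-O(s)}$.*

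*Proof:* Let $S_n$ refer to the first experiment run, so that $\xi_k:=\xi_k(v_0)=S_{2^k}$. For each integer $n\in[2^k-|\xi_k|/4,\,2^k]$ we have $|S_n|-|n-2^k|\ge|\xi_k|/2$. There are at least $|\xi_k|/4$ such integers. So (2) and Lemma 1 give
$$\varepsilon(p)=\Omega\Big(\sum_{k\ge1}2^{-(\alpha+1)k}\,\mathrm E[\xi_k^2]\Big).$$
Since $w_k^2\ge2^{(\alpha+1)(k-s)}$, the hypothesis implies $\sum_{k\le K}\mathrm E[\xi_k^2]/w_k^2=O(s)$.

Now $m_k(v_0)=2^{k-1}$ and $\lg(1+x)\le1+x^2$, so $\mathrm E[I(v_0)]\ge\Gamma-O(s)$. The label of the root is at most $T^*$. Apply Lemma 4 with $u=1$ and $J=\max(1,\mathrm E[T^*])$. ∎

Each strategy of Rivest and Sloan starts with a prediction/experiment pair or a crucial experiment, and so has $\mathrm E[T^*]\le4$. By Proposition 3, its excess under a given power law stays bounded away from zero, however cheap thinking becomes.

### 6.3 A hardest prior

Let $p^{(s)}$ be the average of the uniform distributions on $[0,2^k)$ for $k=1,\ldots,3s$. To obtain the factor $\sqrt s$ of Proposition 1, we follow $s$ consecutive experiments.

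We use the following inequality of Burkholder (1973, Theorem 3.1). If $Y_0=0,Y_1,\ldots,Y_n$ is a martingale and $Q=\sum_t(Y_{t+1}-Y_t)^2$, then
$$\Pr\{\sqrt Q>y\}\le3\,\mathrm E|Y_n|/y\qquad(y>0).\tag{13}$$

**Proposition 4** *For large $s$, every strategy with $\varepsilon(p^{(s)})\le\sqrt s\,2^{-s}$ has $T(p^{(s)})\ge2^{s^2/2-O(s)}$.*

*Proof:* Take $\alpha=1$, so that $K=2s$ and $w_h=\max(1,2^{h-s})$. Use the strategy's tree for truths below $2^{3s}$. Put $\varepsilon_k=G(2^k)/2^k\ge0$. Then $\varepsilon:=\varepsilon(p^{(s)})$ is the average of $\varepsilon_1,\ldots,\varepsilon_{3s}$, and $\varepsilon_0=0$.

For $0\le t\le k\le3s$, let
$$X_{k,t}=2^{t-k}\,\big|V(v_t)\cap[0,2^k)\big| .$$
Given the table and the labelling, this is a martingale in $t$ starting at 1.

*The martingales stay near 1.* Take $n=2^k$ in (6). By (5), each term is at least the corresponding term of $\Lambda(2^k)$. Term $k$, whose counterpart is zero, is at least the number of nodes of depth $k$ that receive no theory below $2^k$. Hence $\Pr\{X_{k,k}=0\}\le\varepsilon_k$. As $X_{k,k}$ is a nonnegative integer of mean 1,
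$$\mathrm E|X_{k,t}-1|\le\mathrm E|X_{k,k}-1|=2\Pr\{X_{k,k}=0\}\le2\varepsilon_k .\tag{14}$$

*The counts $m_h$ are large.* Let $t<s$, $1\le h\le2s$, and $k=t+h$. We have $m_h(v_t)\ge2^hX_{k,t}-2^{h-1}X_{k-1,t}$. This is at least $2^{h-3}$ unless one of the two martingales is more than $1/4$ away from 1. By (14), that has probability at most $8(\varepsilon_k+\varepsilon_{k-1})\le24s\varepsilon$. Since $m_h\ge1$ always and $s^2\varepsilon=O(1)$,
$$\mathrm E\big[\tfrac12\lg m_h(v_t)\big]\ge h/2-O(1).\tag{15}$$

*The imbalances are small.* With the same indices, $|X_{k,t+1}-X_{k,t}|=2^{-h}|\xi_h(v_t)|$. Thus
$$|\xi_h(v_t)|/w_h\le2^s\,|X_{k,t+1}-X_{k,t}| .$$
Let $Q_k=\sum_{t<k}(X_{k,t+1}-X_{k,t})^2$. By (13) and (14),
$$\mathrm E\big[Q_k^{1/4}\big]\le\int_0^\infty\min(1,6\varepsilon_k/x^2)\,dx\le5\sqrt{\varepsilon_k}.$$
Each $k$ arises from at most $s$ pairs $(t,h)$. We use $\lg(1+x)\le2\sqrt x$, then Hölder's inequality for each $k$, and then concavity of the square root:
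$$\sum_{t<s}\sum_{h\le2s}\mathrm E\lg\left(1+\frac{|\xi_h(v_t)|}{w_h}\right)\le2\cdot2^{s/2}s^{3/4}\sum_{k=1}^{3s}\mathrm E\big[Q_k^{1/4}\big]\le30\cdot2^{s/2}s^{7/4}\sqrt\varepsilon\le30s^2 .\tag{16}$$

By (15) and (16), the average of $\mathrm E[I(v_t)]$ over $t<s$ is at least $\Gamma-O(s)=s^2/2-O(s)$.

*The labels are small.* A label at depth $t$ is at most $t+T_r$ for some $r<2^{3s}$. Each such $r$ has prior probability at least $2^{-3s}/(3s)$. So Lemma 4 applies with $u=s$ and $J=s+3s\,2^{3s}\,T(p^{(s)})$. It gives $\lg(J+1)\ge s^2/2-O(s)$, and the proposition follows. ∎

### 6.4 Proofs of Theorems 2 and 3

Put $s_0=\sqrt{4\alpha\lg\lambda/(\alpha+1)}$. By (7), at $s=s_0+x$ with $x$ bounded, a quantity of the form $\Gamma+O(s)$ equals
$$\lg\lambda+\frac{\alpha+1}{2\alpha}\,x\,s_0+O(s_0).$$
For large $\lambda$, the last implied constant does not depend on $x$. We can therefore choose an integer constant $C$ with two properties:

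- At $s_-=\lfloor s_0\rfloor-C$, the factor $2^{\Gamma+O(s)}$ in Lemma 3 is at most $\lambda\,2^{-(\alpha+2)s_0}$.
- At $s_+=\lceil s_0\rceil+C$, the lower bound in Proposition 3 (for $\alpha>2$) or Proposition 4 (for $\alpha=1$) is at least $\lambda$.

*Proof of Theorem 2:* Take $\alpha=1$, so that $s_0=\sqrt{2\lg\lambda}$. If $\mu(p)\le\sqrt\lambda$, then Lemma 3 shows that `Bisect` with $s=s_-$ has $T(p)/\lambda=O(2^{-s_0})$. By Proposition 1, its regret is $O(\sqrt{s_0}\,2^{-s_0})$.

For the lower bound take $p=p^{(s_+)}$, which has $\mu(p)\le2^{3s_+}\le\sqrt\lambda$ for large $\lambda$. By Proposition 4, every strategy has either $\varepsilon(p)>\sqrt{s_+}\,2^{-s_+}$ or $T(p)/\lambda\ge1$. In both cases its regret is $\Omega(\sqrt{s_0}\,2^{-s_0})$. ∎

Rivest and Sloan require every $p_r$ to be positive. This does not affect Theorem 2. The regret of a strategy is nonnegative and linear in the prior, so averaging $p^{(s_+)}$ with a fixed geometric prior loses at most a factor of two.

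*Proof of Theorem 3:* Here $(\alpha+1)s_0=2\sqrt{\alpha(\alpha+1)\lg\lambda}$ and $\mu(p)=O(1)$. Lemma 3 and Proposition 2, with $s=s_-$, give regret $O(s_02^{-(\alpha+1)s_0})$.

Conversely, $T(p)\ge p_1\mathrm E[T^*]$. By Proposition 3, every strategy has either $\varepsilon(p)>s_+2^{-(\alpha+1)s_+}$ or $T(p)/\lambda\ge p_1$. This proves the estimate for $R(p,\lambda)$.

Finally, suppose that a strategy's regret is at most a fixed multiple of $R(p,\lambda)$. Then the hypothesis of Proposition 3 holds for some $s=s_0-O(1)$, so $\mathrm E[T^*]\ge\lambda\,2^{-O(s_0)}$. In the other direction,
$$\mathrm E[T^*]\le T(p)/p_1=O(\lambda R(p,\lambda))=\lambda\,2^{-\Omega(s_0)}.\qquad∎$$

## 7 Conclusions

For Rivest and Sloan's goal of refuting all theories that precede the truth, thinking ahead

- is never profitable when an experiment costs at most two predictions,
- is profitable under some prior at every higher price,
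- achieves the best order of regret, in the settings of Theorems 2 and 3, when it is spent on bisecting the leading survivors at many dyadic scales at once, and
- should grow almost in proportion to $d/c$ under every power law with finite mean.

We have not found an exactly optimal strategy for $d>2c$, nor the order of the regret for every individual prior.
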